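\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\Hc}{\mathcal H}

\title{Data-Driven Leader-following Consensus for Lipschitz Multi-Agent Systems against Unbounded Actuation Attacks: Optimal Ultimate Bounds and a Factorial Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how fast an actuation attack may grow before data-driven leader-following consensus becomes impossible. The followers are unknown, time-invariant, non-affine, single-input single-output discrete-time systems of order $n$. They are globally Lipschitz, with input slope in a known positive interval. Outputs are exact, inputs are unconstrained and controllers are deterministic. The positive results assume that the plant class can be regulated under small bounded attacks.

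First, for bounded references and every convex, pointwise compact attack class containing all small signals, the best ultimate tracking error without a model equals the best one with the exact model. Second, a single controller asymptotically tracks bounded references under every attack generated by a constant-coefficient linear recursion, without knowing its order, coefficients or growth rate. Third, the limit of model-free rejection is factorial. Under the attack $\theta(k!)^\alpha$ with only $\theta$ unknown, a constant leader can be tracked asymptotically if $0<\alpha<1/(n+1)$. If $\alpha>1/(n+1)$ and both the dynamics and the input gain are uncertain, every controller has unbounded output on some plant. A twin layer carries the positive results to networks under Denial of Service attacks of any duty cycle below one.
\end{abstract}

\section{Introduction}
Resilient control of multi-agent systems (MASs) must often deal with two unknowns at once: the dynamics of the agents and the signals injected into their actuators. Gong \emph{et al.} \cite{gong} considered unknown nonlinear discrete-time followers under Denial of Service (DoS) attacks and unbounded actuation attacks (AAs). A twin layer (TL) estimates the leader, and model-free adaptive control \cite{hou} on the cyber-physical layer (CPL) tracks the estimate. Their AAs have bounded increments and hence grow at most linearly. This leaves a basic question. \emph{Which unbounded attacks can be rejected without a model, and how much accuracy does the missing model cost?}

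In continuous time, adaptive compensation handles attacks with exponential or other prescribed growth envelopes \cite{eufdi,zuo,nema}. In discrete time an envelope is not enough, since each attack value acts before it can be observed. The attack must be predicted, and its past is visible only through the unknown plant. In turn, the plant can be learned only from inputs corrupted by the attack.

The theory of feedback capability treats the learning problem under \emph{bounded} disturbances. Xie and Guo \cite{xg} found the critical Lipschitz constant $3/2+\sqrt2$ for first-order plants with additive input. Sokolov \cite{sokolov} obtained suboptimal tracking, and recent work covers vector states \cite{liu} and bounded memory \cite{yao}. Ho \emph{et al.} \cite{ho} bound the number of mistakes of controllers that select models consistent with the data. They require a compact parametrization of the uncertainty and a robust controller for each model. To our knowledge, none of this work answers the question above.

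The starting point here is that a Lipschitz plant can be calibrated to a given \emph{relative} accuracy in a number of steps that is independent of the probing amplitude. Large enough probes therefore make the attack negligible during calibration. Since the plant is time-invariant, the calibration remains valid after the attack has outgrown the probes. The contributions are listed below; all positive results use Assumption \ref{as:reg}.
\begin{enumerate}
\item For bounded references and every convex, pointwise compact attack class containing all small signals, the model-free and model-based optimal ultimate errors are equal (Theorem \ref{th:convex}). Assumption \ref{as:reg} is also necessary, which gives an exact solvability criterion.
\item No exponential growth rate is an obstruction. One controller asymptotically rejects all constant-coefficient linear recursions while tracking bounded references (Theorem \ref{th:main} and Corollary \ref{cor:rec}). With known bounds on the recursion, unbounded leaders with bounded increments are tracked with a uniform ultimate bound (Theorem \ref{th:ramp}).
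\item For a known waveform of unknown amplitude, a constant leader, and uncertain dynamics and gain, the critical growth is $(k!)^{1/(n+1)}$ (Theorem \ref{th:fact}). For first-order agents, as in \cite{gong}, it is $\sqrt{k!}$. A controller with the model has no such limit.
\end{enumerate}

Several tools are borrowed. The two layers come from \cite{gong}, nearest-neighbor estimates from \cite{xg}, and mistake counting for consistent models from \cite{ho}. Large probes were used for linear plants with bounded noise in \cite{chen}. Searching a list of controllers and zooming go back to \cite{mart} and \cite{bl}.

\emph{Notations:} $\|\cdot\|$ is the maximum norm and $\mathbf 1$ is the all-ones vector. For a sequence $\xi$, $\|\xi\|_k=\max_{0\le j<k}|\xi(j)|$, with $\|\xi\|_0=0$. Throughout, $q=n+1$ and $Q_R=[-R,R]^q$. A set is $\eta$-dense in $Q$ if every point of $Q$ lies within $\eta$ of one of its points.

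\section{Preliminaries and System Setup}
\subsection{Graph Theory}
A leader, labeled $0$, and followers $1,\dots,N$ communicate over a fixed directed graph.

\begin{assumption}\label{as:graph}
The graph contains a given spanning tree of depth $\ell$ rooted at the leader. The leader's output satisfies $|y_0(k+1)-y_0(k)|\le\Omega$.
\end{assumption}

\subsection{Inverse Data Models}
For a known order $n\ge1$, follower $i$ obeys
\begin{equation}\label{eq:plant}
y_i(k+1)=f_i\big(x_i(k),\,u_i(k)+\chi_i(k)\big),\qquad x_i(k)=\big(y_i(k-n+1),\dots,y_i(k)\big),
\end{equation}
where $u_i$ is the scalar control and $\chi_i$ is the AA. The state $x_i(k)$ is measured. The agent index is dropped when one follower is considered.

\begin{assumption}\label{as:lip}
For known $L\ge0$ and $0<\varepsilon\le b$, each $f_i$ belongs to the class $\F$ of all maps satisfying
\[
|f(x,v)-f(x',v)|\le L\|x-x'\|,\qquad \varepsilon\le\frac{f(x,v)-f(x,v')}{v-v'}\le b\quad(v\ne v').
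\]
\end{assumption}

\begin{remark}
In \cite{gong}, $n=1$ and $|\Delta y(k+1)|\le b|\Delta u(k)|$ is assumed. If this holds for all inputs, letting $\Delta u\to0$ gives $f(f(y,v),v)=f(y,v)$, which excludes even $f=y/2+v$. Assumption \ref{as:lip} is used instead. \hfill$\square$
\end{remark}

For $f\in\F$, let $h(x,z)$ be the unique $v$ with $f(x,v)=z$. Let $\Hc$ be the class of these inverse maps. With the data point $P_k=(x(k),y(k+1))\in\mathbb R^q$, system \eqref{eq:plant} becomes
\begin{equation}\label{eq:inv}
h(P_k)=u(k)+\chi(k).
\end{equation}

\begin{lemma}\label{le:inv}
Every $h\in\Hc$ is Lipschitz with constant $H=(1+L)/\varepsilon$, and
\begin{equation}\label{eq:mono}
|z-z'|\le b\,|h(x,z)-h(x,z')|.
\end{equation}
The class $\Hc$ is invariant under translations of the argument and the value, and under $h\mapsto h(S\,\cdot)/S$ for $S>0$. Each set $\{h\in\Hc:|h(0)|\le c\}$ is compact for locally uniform convergence.
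\end{lemma}

\textbf{Proof.} The bounds and invariances follow directly from Assumption \ref{as:lip}. If $|h(0)|\le c$, then $|f(0,0)|\le bc$, so the Arzel\`a--Ascoli theorem applies to the maps $f$. Convergence passes to the inverses because $|h_1-h_2|(x,z)\le|f_1-f_2|(x,h_1(x,z))/\varepsilon$. \hfill$\blacksquare$

\begin{assumption}\label{as:reg}
There are $d_0>0$, $B_0<\infty$ and a causal feedback law $\mu$ such that $\limsup_k|y(k)|\le B_0$ for all $f\in\F$, all initial states and all attacks with $\sup_k|\chi(k)|\le d_0$.
\end{assumption}

\begin{remark}\label{re:reg}
Assumption \ref{as:reg} says only that the problem is solvable for a zero leader and small bounded attacks. It holds whenever $L<1$. To see this, take $d_0=1$ and list the integers. Hold each as the input until $|y(k+1)|>L\|x(k)\|+2b$ occurs. An integer within $1$ of $h(0)$ is never rejected, so the switching stops and $B_0=2b/(1-L)$.

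For $n=1$ and $\varepsilon=b$, the assumption holds exactly when $L<3/2+\sqrt2$. Sufficiency is given by the tracking law of \cite{xg}. For necessity see \cite{xg} and \cite[Theorem 3.10]{liu}. \hfill$\square$
\end{remark}

\section{Problem Formulation}
\subsection{Attack Descriptions}
\emph{1) DoS Attacks:} Set $\psi(k)=0$ if the links between agents are cut at time $k$, and $\psi(k)=1$ otherwise. As in \cite{gong}, the link between a follower and its own TL node is not attacked.

\begin{assumption}\label{as:dos}
There are $M\ge0$ and $0\le\beta<1$ such that any $T$ consecutive instants include at most $M+\beta T$ with $\psi=0$.
\end{assumption}

This is the usual duration constraint \cite{dpt}, imposed on every window.

\emph{2) Unbounded Actuation Attacks:} The defender knows a nonempty class $\A$ of real sequences that contains $\chi$.

\begin{definition}
The class $\A$ is \emph{predictable} with gain $G\ge0$ and radii $(\omega_k)$ if $(\omega_k)$ is bounded and
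\begin{equation}\label{eq:pred}
|\chi(k)-\chi'(k)|\le2\omega_k+G\|\chi-\chi'\|_k\qquad(\chi,\chi'\in\A,\ k\ge0).
\end{equation}
Its \emph{radius} is $\limsup_k\omega_k$.
\end{definition}

For such a class, McShane's formula \cite{mcshane} gives the predictor
\begin{equation}\label{eq:pi}
\pi_k(\xi)=\omega_k+\inf_{\chi\in\A}\big\{\chi(k)+G\|\chi-\xi\|_k\big\}.
\end{equation}
It depends only on $\xi(0),\dots,\xi(k-1)$ and is $G$-Lipschitz for $\|\cdot\|_k$. By \eqref{eq:pred}, $|\chi(k)-\pi_k(\chi)|\le\omega_k$ for $\chi\in\A$.

The main examples are built from perturbed linear recursions,
\begin{equation}\label{eq:rec}
|\chi(k)+p_1\chi(k-1)+\dots+p_m\chi(k-m)|\le\bar d\qquad(k\ge m),
\end{equation}
with arbitrary initial values. Write $|p|=1+\sum_j|p_j|$. The attacks of \cite{gong} satisfy \eqref{eq:rec} with $m=1$ and $p_1=-1$.

\subsection{Problem Formulation}
Let $e_i=y_0-y_i$. The problem of leader-following consensus against composite attacks \cite{gong} takes the following form.

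\noindent\textbf{Problem LFCCA:} Find a distributed protocol and $B<\infty$ such that $\limsup_k|e_i(k)|\le B$ for all followers, plants, initial states and admissible attacks.

On the CPL, a \emph{controller} is any deterministic rule that computes $u(k)$ from the outputs up to time $k$ and a reference $r$ up to time $k+1$. Let $B_{\rm mf}(\A)$ be the infimum of the numbers $B$ for which one controller ensures
\[
\limsup_{k\to\infty}|y(k)-r(k)|\le B
\]
for all $f\in\F$, all $x(0)$, all $\chi\in\A$ and all bounded $r$. Define $B_{\rm mb}(\A)$ in the same way, but allow the controller to depend on $f$. The infimum of the empty set is $\infty$. Clearly $B_{\rm mb}\le B_{\rm mf}$.

\section{Main Results}
Assumption \ref{as:lip} is in force throughout. Constants in $O(\cdot)$ depend only on $\F$ and the data of Assumption \ref{as:reg}.

\subsection{Design of the TL against DoS Attacks}
An elementary TL is enough. Set $\tilde y_0=y_0$, let $i^-$ be the parent of $i$ in the tree, and put
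\begin{equation}\label{eq:tl}
\tilde y_i(k+1)=\psi(k)\tilde y_{i^-}(k)+(1-\psi(k))\tilde y_i(k).
\end{equation}

\begin{lemma}\label{le:tl}
Under Assumptions \ref{as:graph} and \ref{as:dos}, $|\tilde y_i(k)-y_0(k)|\le\Omega\tau$ for $k\ge\tau:=\lceil(\ell+M)/(1-\beta)\rceil$.
\end{lemma}

\textbf{Proof.} The window $[k-\tau,k)$ contains at least $\ell$ DoS-free instants. By induction on the depth $j$ of node $i$, $\tilde y_i(k)=y_0(s)$, where $s$ is the $j$th most recent DoS-free instant before $k$. \hfill$\blacksquare$

Follower $i$ uses the reference $r=\tilde y_i$. It is available one step ahead, and it is bounded if the leader is.

\subsection{Calibration of the CPL under AAs}
The first step turns the asymptotic Assumption \ref{as:reg} into a uniform finite-time statement.

\begin{lemma}\label{le:half}
Under Assumption \ref{as:reg}, there are $T_0$, $C_0$ and $\sigma\in(0,1]$ such that, for each $S>0$, some feedback law has the following property. Suppose that $\|x\|\le S$ initially, $|h(0)|\le S$, and $|\chi|\le\sigma S$ while the law runs. Then it reaches $\|x\|\le S/2$ within $T_0$ steps, keeping $|y|\le C_0S$.
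\end{lemma}

\textbf{Proof.} Put $\nu=d_0/H$. By scale invariance it suffices to treat $S=2(B_0+1+\nu)$ and $|\chi|\le d_0/2$. Feed $\mu$ with the outputs rounded to the nearest point of $\nu\mathbb Z$. Rounding changes $h(P_k)$ by at most $d_0/2$. By \eqref{eq:inv}, the rounded outputs are thus a closed-loop trajectory of the same plant under an attack bounded by $d_0$.

Consider all finite $\nu\mathbb Z$-valued closed-loop trajectories of $\mu$ such that:
\begin{itemize}
\item the initial state has norm at most $S+\nu$;
\item every state has norm greater than $B_0+1$;
\item the trajectory is generated by some $h\in\Hc$ with $|h(0)|\le S$ and some attack bounded by $d_0$.
\end{itemize}
They form a forest with finitely many roots. It is finitely branching, since a node determines the next input and $|f(x,v)|\le L\|x\|+b|v|+bS$. By compactness in Lemma \ref{le:inv}, an infinite branch would be generated by a single $h$ with an attack bounded by $d_0$. This contradicts Assumption \ref{as:reg}.

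By K\"onig's lemma the forest is finite. Hence the rounded state reaches norm at most $B_0+1$ in uniformly bounded time, with uniformly bounded outputs. At that time $\|x\|\le S/2$. \hfill$\blacksquare$

Call the record \emph{$(R,J)$-calibrated} at time $k$ if $P_{k-1}\in Q_R$ and $\{P_0,\dots,P_{k-2}\}$ is $(R/J)$-dense in $Q_R$.

\begin{lemma}\label{le:cal}
Under Assumption \ref{as:reg}, there is $K\ge1$ such that, for all $R>0$ and $J\ge2$, some feedback law has the following property. Suppose that $\|x\|\le R$ initially, and that $|h(0)|$ and $|\chi|$ are at most $R/(KJ)$ while the law runs. Then it makes the record $(R,J)$-calibrated within $KJ^q\ln J$ steps, keeping $|y|\le KR$.
\end{lemma}

\textbf{Proof.} Scale to $R=1$. Let $K_1=(1+L+2b)^q$, $\zeta=1/(K_1J)$ and $K\ge K_1/\sigma$. Choose a $\zeta$-dense subset $U$ of $[-H-1,H+1]$ with $O(J)$ points. For each word in $U^q$, first repeat Lemma \ref{le:half} with $S=\|x\|$ until $\|x\|\le\zeta$. Then apply the $q$ inputs of the word. The resulting outputs are $O(1)$, so each word takes $O(\ln J)$ steps.

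Let $Z\in Q_1$. From the zero state, the unattacked plant produces the coordinates of $Z$ as its next $q$ outputs under inputs that are values of $h$ on $Q_1$. These inputs lie in $[-H-1,H+1]$. For the nearest word, the initial state is off by at most $\zeta$ and each actual input by at most $2\zeta$. By Assumption \ref{as:lip}, the resulting data point is within $K_1\zeta=1/J$ of $Z$.

Finally, return to $\|x\|\le\zeta$ and apply the input zero. The next output has modulus at most $(L+2b)\zeta\le1$. Enlarging $K$ completes the proof. \hfill$\blacksquare$

\subsection{One-to-One Tracking against Predictable AAs}
Fix a predictable class, its predictor \eqref{eq:pi}, and $c>0$ with $c\ge\sup_k\omega_k$. For $g\in\Hc$ define
\[
\chi^g(j)=g(P_j)-u(j),\qquad E_j(g)=\chi^g(j)-\pi_j(\chi^g).
\]
A \emph{twin} at time $k$ is a map $g\in\Hc$ with $|g(0)|\le c$ and $|E_j(g)|\le\omega_j$ for all $j<k$. The set of twins is determined by the record. Define the nominal attack recursively by $\chi^\circ(k)=\pi_k(\chi^\circ)$.

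A \emph{run} started at time $t$ uses the constants
\begin{equation}\label{eq:par}
\begin{gathered}
J=8bH(1+G),\qquad T=\lceil KJ^q\ln J\rceil,\qquad A=c(1+G)^{t+T},\\
R=\max\big\{\|x(t)\|,\ KJA,\ 4b\big(c+2(1+G)A\big)\big\}.
\end{gathered}
\end{equation}
It first applies the law of Lemma \ref{le:cal}, with $\chi^\circ$ subtracted from the input. Afterwards it selects any twin $g_k$ at each time $k$ and applies
\begin{equation}\label{eq:law}
u(k)=g_k\big(x(k),r(k+1)\big)-\pi_k(\chi^{g_k}).
\end{equation}

\begin{lemma}\label{le:run}
Let Assumption \ref{as:reg} hold. Suppose that a twin exists at every time of a run, and that $|r|\le c$ during the run. Then $y$ is bounded. For each $\eta>0$,
\begin{equation}\label{eq:good}
|y(k+1)-r(k+1)|\le b\omega_k+\eta c
\end{equation}
holds with finitely many exceptions. If $t=0$ and $\|x(0)\|\le c$, then $|y|\le Cc$ and there are at most $C_\eta$ exceptions. The constants $C$ and $C_\eta$ are independent of $c$ and depend on the attack class only through $G$.
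\end{lemma}

\textbf{Proof.} \emph{Calibration.} For any twin $g$ at time $k$, induction gives
\[
|\chi^g(j)-\chi^\circ(j)|\le c(1+G)^j\qquad(j<k).
\]
The record up to time $t+T+1$ is generated by a twin $g$ and the attack $\chi^g$. After subtraction of $\chi^\circ$, this attack is at most $A\le R/(KJ)$. By Lemma \ref{le:cal}, calibration ends at some $t'\le t+T$.

\emph{Boundedness.} Let $k\ge t'$ and suppose that $P_j\in Q_R$ for $t'-1\le j<k$. Put $g=g_k$, and let $g'$ be a twin at time $k+1$. Then $|g-g'|\le2A$ at every $P_j$ with $j<t'$. By density,
\[
|g-g'|\le A':=2A+2HR/J\quad\text{on }Q_R.
\]
Hence $\|\chi^g-\chi^{g'}\|_k\le A'$. Since $c\le R/2$, the point $Z=(x(k),r(k+1))$ lies in $Q_R$. From \eqref{eq:law},
\[
g'(P_k)-g'(Z)=(g-g')(Z)+\pi_k(\chi^{g'})-\pi_k(\chi^g)+E_k(g').
\]
By \eqref{eq:mono} and \eqref{eq:par},
\[
|y(k+1)-r(k+1)|\le b\big((1+G)A'+c\big)\le R/2.
\]
Thus $P_k\in Q_R$. By induction, all data points lie in one bounded cube $Q$.

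\emph{Accuracy.} Law \eqref{eq:law} also gives $g_k(P_k)-g_k(Z)=E_k(g_k)$. So if \eqref{eq:good} fails at $k\ge t'$, then $|E_k(g_k)|>\omega_k+\eta c/b$. Every later twin $g_j$ satisfies $|E_k(g_j)|\le\omega_k$. Since $E_k$ is $(1+G)$-Lipschitz for the supremum norm on $Q$,
\[
\sup_Q|g_k-g_j|>\frac{\eta c}{b(1+G)}\qquad(j>k).
\]
The twins used at exceptional times are therefore uniformly separated in a compact set, so there are finitely many of them.

If $t=0$ and $\|x(0)\|\le c$, then $R$ is a fixed multiple of $c$, and $Q=Q_{KR}$ may be used. Scaling by $c$ gives the uniform bounds. \hfill$\blacksquare$

Algorithm \ref{alg} removes the need to know $c$ and handles countably many classes $\A_1,\A_2,\dots$ at once.

\begin{algorithm}[h]
\caption{Double-layer calibration algorithm}\label{alg}
Run \eqref{eq:tl} on the TL and set $r=\tilde y_i$.\\
List all pairs $(j,c)$, where $c$ is a positive integer that bounds the radii of $\A_j$.\\
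Start a run \eqref{eq:par}--\eqref{eq:law} for the first pair.\\
Whenever no twin exists or $|r(k+1)|>c$, keep the record and start a run for the next pair.
\end{algorithm}

\begin{theorem}\label{th:main}
Let Assumption \ref{as:reg} hold, and let $\A=\bigcup_j\A_j$ be a countable union of predictable classes with arbitrary gains. Algorithm \ref{alg} keeps $y$ bounded for every $f\in\F$, initial state, $\chi\in\A$ and bounded reference. If every $\A_j$ has radius at most $\omega$, then
\[
\limsup_{k\to\infty}|y(k)-r(k)|\le b\omega .
\]
In that case, under Assumptions \ref{as:graph} and \ref{as:dos}, Problem LFCCA is solved for bounded leaders with $B=\Omega\tau+b\omega$.
\end{theorem}

\textbf{Proof.} Some listed pair satisfies $\chi\in\A_j$, $|h(0)|\le c$ and $\sup|r|\le c$. For this pair the true $h$ is always a twin. The search therefore stops at this pair or earlier. Apply Lemma \ref{le:run} to the last run, let $\eta\to0$, and use Lemma \ref{le:tl}. \hfill$\blacksquare$

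\begin{corollary}\label{cor:rec}
Let Assumption \ref{as:reg} hold and let the references be bounded.
\begin{enumerate}
\item[(i)] For the class \eqref{eq:rec} with given $p$ and $\bar d$, $B_{\rm mf}=B_{\rm mb}=b\bar d$, whatever the growth rate.
\item[(ii)] One controller achieves $y(k)-r(k)\to0$ for every attack satisfying \eqref{eq:rec} with $\bar d=0$ and unknown $m$, $p$.
\item[(iii)] One controller keeps $y$ bounded for every attack satisfying \eqref{eq:rec} with unknown $m$, $p$, $\bar d$.
\end{enumerate}
\end{corollary}

\textbf{Proof.} (i) The members whose first $m$ values are bounded by $j$ form a predictable class of radius $\bar d$. Theorem \ref{th:main} gives the upper bound. For the lower bound take $f(x,v)=bv$. Once $u(k)$ is chosen, $\chi(k)$ can still range over an interval of length $2\bar d$.

(ii), (iii) Let $\chi$ and $\chi'$ satisfy possibly different recursions, with $m,m',|p|,|p'|\le l$ and residuals bounded by $\bar d$. The two difference operators commute. Their product therefore maps each of $\chi,\chi'$ to a sequence bounded by $l\bar d$ for $k\ge2l$. This product has leading coefficient one, and the moduli of its coefficients sum to at most $l^2$. Hence
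\begin{equation}\label{eq:two}
|\chi(k)-\chi'(k)|\le2l\bar d+l^2\max_{k-2l\le j<k}|\chi(j)-\chi'(j)|\qquad(k\ge2l).
\end{equation}
Bounding the first $2l$ values by $l$ gives a predictable class of radius $l\bar d$. Take the union over $l$, with $\bar d=0$ for (ii) and $\bar d=l$ for (iii). \hfill$\blacksquare$

\subsection{The Exact Ultimate Bound for Convex Attack Classes}
No predictability is assumed in this subsection. Define
\[
\omega^*(\A)=\inf_\pi\ \sup_{\chi\in\A}\ \limsup_{k\to\infty}\big|\chi(k)-\pi_k(\chi(0),\dots,\chi(k-1))\big|\in[0,\infty],
\]
where $\pi$ ranges over all sequences of functions, continuous or not.

\begin{theorem}\label{th:convex}
Let $\A$ be convex and compact for pointwise convergence. Suppose that it contains every sequence bounded by some $d>0$. Then
\[
B_{\rm mb}(\A)=b\,\omega^*(\A),\qquad
B_{\rm mf}(\A)=\begin{cases}b\,\omega^*(\A)&\text{if Assumption \ref{as:reg} holds},\\ \infty&\text{otherwise}.\end{cases}
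\]
\end{theorem}

\textbf{Proof.} A controller that knows $h$ recovers the past attack from \eqref{eq:inv}. It can apply $u(k)=h(x(k),r(k+1))-\pi_k(\chi)$, so $B_{\rm mb}\le b\omega^*$. Conversely, take $f(x,v)=bv$, $x(0)=0$ and $r=0$. Then $-u(k)$ is a predictor of $\chi(k)$ with error $y(k+1)/b$. Hence $B_{\rm mb}=b\omega^*$.

If $B_{\rm mf}<\infty$, then Assumption \ref{as:reg} holds with $d_0=d$. It remains to prove $B_{\rm mf}\le b\omega^*$ when Assumption \ref{as:reg} holds and $\omega^*<\infty$.

\emph{Step 1: identical pasts.} Let $W$ be the supremum of $|\chi(k)-\chi'(k)|$ over all $k$ and all $\chi,\chi'\in\A$ that agree before $k$. Suppose that $W=\infty$. Since $\A$ is pointwise bounded, there are times $k_1<k_2<\cdots$ and pairs $\chi^{j,\pm}\in\A$ that agree before $k_j$ and differ by at least $4^j$ at $k_j$.

For every sign sequence $(s_j)$, the sum $\sum_{j\ge1}2^{-j}\chi^{j,s_j}$ belongs to $\A$. Its values before $k_j$ depend only on $s_1,\dots,s_{j-1}$. Its value at $k_j$ depends only on $s_1,\dots,s_j$ and changes by at least $2^j$ with $s_j$. Choosing the signs in turn forces any predictor to err by at least $2^{j-1}$ at $k_j$. This contradicts $\omega^*<\infty$, so $W<\infty$.

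\emph{Step 2: arbitrary pasts.} Let $\chi,\chi'\in\A$ and $\eta=\|\chi-\chi'\|_k$. Let $z$ equal $\chi-\chi'$ before $k$ and zero from $k$ on. By convexity, the sequences
\[
\frac{\chi-z/2}{1+\eta/(2d)}\quad\text{and}\quad\frac{\chi'+z/2}{1+\eta/(2d)}
\]
belong to $\A$. They agree before $k$, so
\begin{equation}\label{eq:W}
|\chi(k)-\chi'(k)|\le W\big(1+\eta/(2d)\big).
\end{equation}

\emph{Step 3: a countable decomposition.} This step adapts the locking-sequence argument of \cite{blum}. Fix $\omega>\omega^*$ and a predictor $\pi$ whose upper limit of errors is below $\omega$ on $\A$. Fix $\nu>0$, and put $s=1+\nu/d$ and $\pi'_k(\xi)=s\pi_k(\xi/s)$. If $\xi$ is uniformly within $\nu$ of a member of $\A$, then $\xi/s\in\A$. So $\pi'$ makes only finitely many errors greater than $s\omega$ on $\xi$.

Call a finite rational sequence a \emph{shadow} of $\chi$ if it is termwise within $\nu$ of the initial segment of $\chi$. For a finite rational sequence $\xi$, let $\A_\xi$ consist of the $\chi\in\A$ such that
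\begin{itemize}
\item $\xi$ is a shadow of $\chi$, and
\item on every longer shadow of $\chi$ extending $\xi$, $\pi'$ predicts the last term within $s\omega$.
\end{itemize}
These countably many sets cover $\A$. Otherwise, repeated extension of a shadow would produce infinitely many errors greater than $s\omega$.

Let $\chi,\chi'\in\A_\xi$ and $\eta=\|\chi-\chi'\|_k$. If $k$ is less than the length of $\xi$, then $|\chi(k)-\chi'(k)|\le2\nu$. For the other $k$ there are two cases.
\begin{itemize}
\item If $\eta\le\nu$, then $\chi$ and $\chi'$ have a common shadow of length $k$ extending $\xi$. Append rationals tending to $\chi(k)$ or to $\chi'(k)$. Both values are then within $s\omega$ of the same prediction, so they differ by at most $2s\omega$.
\item If $\eta>\nu$, then \eqref{eq:W} bounds their difference by $W(1/\nu+1/(2d))\eta$.
\end{itemize}
Thus each nonempty $\A_\xi$ is predictable with radius $s\omega$. Theorem \ref{th:main} gives $B_{\rm mf}\le bs\omega$. Let $\nu\to0$ and $\omega\to\omega^*$. \hfill$\blacksquare$

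\begin{remark}
Pointwise compactness imposes no growth rate. For these classes, $B_{\rm mf}$ is finite exactly when two separate problems are solvable: regulating the unknown plant under small attacks, and rejecting the unbounded attack with a known plant. For $n=1$ and $\varepsilon=b$, the criterion is $L<3/2+\sqrt2$ and $\omega^*<\infty$. \hfill$\square$
\end{remark}

\subsection{Tracking an Unbounded Leader}
An unbounded leader leaves every calibrated region, so calibration has to be repeated while the attack is large.

\begin{theorem}\label{th:ramp}
Let Assumptions \ref{as:graph}--\ref{as:dos} hold. Suppose that each AA satisfies an unknown recursion \eqref{eq:rec} with $m,|p|\le l$, where the integer $l$ and $\bar d$ are known. Then Problem LFCCA is solvable without a bound on the leader's amplitude.
\end{theorem}

\textbf{Proof.} Let $\A'$ consist of these attacks plus arbitrary constants. Differencing \eqref{eq:rec} once shows that \eqref{eq:two} holds on $\A'$ with $(l,\bar d)$ replaced by $(2l,2\bar d)$. Put $m_0=4l$, $G=4l^2$ and $\omega=4l\bar d$. Let $S>2b\omega$, to be fixed below.

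Say that the follower is \emph{settled at $w$} at time $t\ge m_0$ if $\|P_j-w\mathbf 1\|\le S$ for $t-m_0\le j<t$. Bounding the first $m_0$ values writes $\A'$ as a countable union of predictable classes of radius $\omega$. So Theorem \ref{th:main}, with reference zero, settles the follower at $0$ in finite time.

Suppose that it is settled at $w$ at time $t$. Subtract $w$ from the outputs, and subtract $h(w\mathbf 1)$ from both $h$ and $\chi$. The new inverse map vanishes at the origin. The new attack $\bar\chi$ belongs to $\A'$ and satisfies
\[
|\bar\chi(j)+u(j)|\le HS\qquad(t-m_0\le j<t).
\]
The tails from time $t$ of all members of $\A'$ with this property form a class known to the controller. It is predictable with gain $G$. Its first $m_0$ radii are $\omega+GHS$ and the others are $\omega$.

Let $w'$ be the point of $[w-S,w+S]$ nearest to $r(t)$. Reset the clock and the record. Apply Lemma \ref{le:run} with constant reference $w'-w$, with $c=(1+GH+1/b)S$, and with $\eta c=S/2$. The output stays within $Cc$ of $w$. It is within $S$ of $w'$ at all but $C_\eta+m_0$ steps. Stop the run once $m_0+n$ consecutive new outputs are within $S$ of $w'$. The follower is then settled at $w'$, at a time $t'\le t+T_1$, where $T_1$ is \emph{independent of $S$}. Repeat this cycle.

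Now fix $S$ so that also $S\ge2\Omega(T_1+2\tau)$. For $t\ge\tau$, Lemma \ref{le:tl} shows that $r$ moves by at most $S/2$ during a cycle. Therefore
\[
|w'-r(t')|\le\max\{|w-r(t)|-S,\,0\}+S/2 .
\]
After finitely many cycles, $|w-r(t)|\le S/2$ at the start of each cycle. From then on $|e_i|\le Cc+S+\Omega\tau$. \hfill$\blacksquare$

\subsection{The Factorial Limit on AAs}
Consider a known waveform with unknown amplitude:
\begin{equation}\label{eq:wave}
\chi(k)=\theta a_k,\qquad a_k>0,\qquad \lambda_k:=a_{k+1}/a_k\ge2\ \text{ for all large }k .
\end{equation}
A controller with the model reads $\theta$ from one sample of \eqref{eq:inv} and then tracks exactly. Without the model there is a limit. Put
\[
\delta=\min\{(1/\varepsilon-1/b)/2,\ L/b\}.
\]

\begin{theorem}\label{th:fact}
Consider \eqref{eq:wave} with a constant reference $r$.
\begin{enumerate}
\item[(i)] If Assumption \ref{as:reg} holds and $\lambda_k^{\,q}=o(k/\ln^2k)$, then one controller achieves $y(k)\to r$ for all $f\in\F$, all initial states and all $\theta\in\mathbb R$.
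\item[(ii)] If $L>0$, $\varepsilon<b$ and $\liminf_k\lambda_k/k^{1/q}>2q/(\delta\varepsilon)$, then every controller has unbounded output for some $f\in\F$, some initial state and some $|\theta|\le1$.
\end{enumerate}
For $a_k=(k!)^\alpha$, the growth condition in (i) holds when $0<\alpha<1/(n+1)$, and that in (ii) holds when $\alpha>1/(n+1)$.
\end{theorem}

\textbf{Proof of (i).} Translate so that $r=0$. Wait until $a_{k-1}\ge2a_j$ holds for all $j<k-1$, at the present time $k$ and at all later times.

Here a twin at time $k$ is a pair $(g,\vartheta)\in\Hc\times\mathbb R$ with $|g(0)|,|\vartheta|\le c$ and $g(P_j)=u(j)+\vartheta a_j$ for $j<k$. Start with $c=1$. Whenever no twin exists, increase $c$ by one and restart the construction below. This happens finitely often, so consider the last restart.

\emph{Step 1: aiming.} To \emph{aim at $z$}, select a twin and apply $u(k)=g(x(k),z)-\vartheta a_k$. Define
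\[
D_k(P)=\min_{j<k}\|P-P_j\|,\qquad D_k=D_k(P_k).
\]
The map $g-h$ is $2H$-Lipschitz and equals $(\vartheta-\theta)a_j$ at $P_j$ for $j<k$. Comparing $P_{k-1}$ with its nearest predecessor gives $|\vartheta-\theta|a_{k-1}\le4HD_{k-1}$. Hence $\Gamma=g-h-(\vartheta-\theta)a_k$ satisfies
\[
|\Gamma(P)|\le2HD_k(P)+4H\lambda_{k-1}D_{k-1}.
\]
Moreover, $h(P_k)-h(x(k),z)=\Gamma(x(k),z)$ and $g(P_k)-g(x(k),z)=\Gamma(P_k)$. With $K_0=4bH\ge4$, \eqref{eq:mono} yields
\begin{equation}\label{eq:aim}
|y(k+1)-z|\le K_0\big(\min\{D_k,\,D_k(x(k),z)\}+\lambda_{k-1}D_{k-1}\big).
\end{equation}

\emph{Step 2: invariance.} Put $J_i=\lceil\kappa(2^i/i^2)^{1/q}\rceil$, where $\kappa>0$ is fixed in Step 4. For all large $i$,
\[
J_{i+1}\le2J_i,\qquad 16K_0\max\{1,\lambda_k\}\le J_i\quad(k\le2^{i+1}).
\]
Write $J=J_i$, and suppose that the record is $(R,J)$-calibrated at a time at most $2^i$. Aim only at points of $[-R/2,R/2]$. If $P_{k-1}\in Q_R$, then $D_{k-1}$ and $D_k(x(k),z)$ are at most $R/J$. By \eqref{eq:aim}, the aiming error is at most $R/8$. Thus the data points remain in $Q_R$ up to time $2^{i+1}$. Step 3 concerns this period.

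\emph{Step 3: refinement.} A \emph{trial} for $Z\in Q_{R/2}$ begins with $q(2+\lceil(q+2)\log_2J\rceil)$ waiting steps aimed at zero. It ends with $q$ steps aimed at the coordinates of $Z$ in order. It succeeds if its last data point is within $R/(8J)$ of $Z$.

Choose an $R/(8J)$-dense subset of $Q_{R/2}$ with $O(J^q)$ points. For each of them, and finally once more for $Z=0$, repeat the trial until it succeeds. The record is then $(R/2,2J)$-calibrated. It remains to bound the number of failures.

From the $q$th step of a trial on, let $Z_k$ be the vector of the last $q$ aims, and put $X_k=\|P_k-Z_k\|\le R$. Let $\rho=R/J^{q+3}$. Call such a step \emph{new} if
\[
D_k>\max\{\rho,\ X_k/I\},
\]
where $I=J$ for waiting steps and $I=2K_0$ for the last $q$ steps.

Fix $I$ and the value of $Z_k$. New points with $s/2<X_k\le s$ are $s/(2I)$-separated in a cube of side $2s$, so there are $O(I^q)$ of them. There are $O(1)$ new points with $X_k\le\rho$. Summing over dyadic $s$ gives $O(I^q\ln J)$ new steps. Waiting steps have $Z_k=0$, and the other steps have $O(J^q)$ possible values of $Z_k$. In total there are $O(J^q\ln J)$ new steps.

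A trial without a new step succeeds. Indeed, for its waiting steps after the $q$th, \eqref{eq:aim} gives
\[
|y(k+1)|\le J\rho/8+(X_k+X_{k-1})/16 .
\]
Since $X_k\le|y(k+1)|+X_{k-1}$, it follows that
\[
|y(k+1)|\le\tfrac2{15}(J\rho+X_{k-1})\le\tfrac12\max\{J\rho,X_{k-1}\}.
\]
The bound on $X_k$ therefore halves every $q$ steps until it reaches $J\rho$. At the last waiting step, $X_k$ and $D_k$ are at most $J\rho$.

For each of the last $q$ steps, suppose that $X_{k-1},D_{k-1}\le J^j\rho$. By \eqref{eq:aim}, the aiming error is at most $X_k/2+J^{j+1}\rho/8$. Also, $X_k$ is at most the larger of this error and $X_{k-1}$. Hence $X_k\le J^{j+1}\rho$, and $D_k\le J^{j+1}\rho$ because the step is not new. At the end of the trial, $X_k\le J^{q+1}\rho=R/J^2\le R/(8J)$, as claimed.

Every failed trial thus contains a new step, and each trial has $O(\ln J)$ steps. The refinement takes at most $K_2J^q\ln^2J$ steps, provided this many fit before time $2^{i+1}$. Here $K_2$ depends only on $q$ and $K_0$.

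\emph{Step 4: iteration.} For large $i$, $J_i^q\ln^2J_i\le(2\kappa)^q2^i$. Choose $\kappa$ with $\max\{K,K_2\}(2\kappa)^q\le1/2$. An $(R,J_i)$-calibrated record by time $2^i$ then becomes $(R/2,J_{i+1})$-calibrated by time $2^{i+1}$, with $|y|\le R$ meanwhile.

To begin at time $t$, take $i$ large with $t\le2^{i-1}$. Apply Lemma \ref{le:cal} with $J=J_i$ and
\[
R=\max\big\{\|x(t)\|,\ KJ_ic\max\{1,a_0,\dots,a_{2^i}\}\big\}.
\]
The lemma applies because the record is generated by a twin, and it finishes by time $2^i$. Iterating the refinement halves $R$ indefinitely, so $y(k)\to0$. \hfill$\blacksquare$

\textbf{Proof of (ii).} Fix a controller and put $\gamma=(1/\varepsilon+1/b)/2$. If $\phi:\mathbb R^q\to\mathbb R$ is $\delta$-Lipschitz, then $\gamma z+\phi(x,z)$ belongs to $\Hc$. Indeed, its slopes in $z$ lie in $[1/b,1/\varepsilon]$, and the associated $f$ is $b\delta$-Lipschitz in $x$. We construct a trajectory whose data points are distinct points of a lattice.

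Let $V_k=(k+n)^{1/q}$. Choose $k_0\ge1$ such that $a_{k_0-1}=\max_{j<k_0}a_j$ and
\begin{equation}\label{eq:room}
\delta\varepsilon(\lambda_{k-1}-1)/2-1>qV_k\qquad(k\ge k_0).
\end{equation}

\emph{Step 1: the initial segment.} Take $\theta=0$, $\phi=0$ and an initial state with distinct integer entries. Suppose that the outputs up to $y(k)$ are distinct rationals. Choose a Lipschitz function of the last coordinate of $x$ that equals one at $y(k)$ and zero at all earlier outputs. Adding a small multiple of it to $\phi$ preserves the record, and moves $y(k+1)$ to any nearby value. So $y(k+1)$ can be made a new rational, with the Lipschitz constant of $\phi$ still below $\delta/2$.

Continue up to $y(k_0)$, and let $h^*=\gamma z+\phi$ be the resulting map. Choose $\rho>0$ such that all outputs so far lie in $\rho\mathbb Z$ and $s:=\delta\rho/4\le a_{k_0-1}$.

\emph{Step 2: extension.} For $k\ge k_0$, the outputs are chosen in $\rho\mathbb Z$ so that two properties hold.
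\begin{enumerate}
\item[(a)] There is a closed interval $\Theta_k\subset[-1,1]$ of length $2s/a_{k-1}$ such that $|u(j)+\theta a_j-h^*(P_j)|\le s$ for all $j<k$ and $\theta\in\Theta_k$.
\item[(b)] For $1\le l\le q$, the word of $l$ outputs ending at $y(k)$ has fewer than $V_k^{q-l}$ earlier occurrences.
\end{enumerate}
Both hold at $k_0$, with $\Theta_{k_0}$ centered at zero.

At time $k$ the controller determines $u(k)$. Call $z\in\rho\mathbb Z$ \emph{eligible} if the interval
\begin{equation}\label{eq:theta}
\{\theta:\ |u(k)+\theta a_k-h^*(x(k),z)|\le s\}
\end{equation}
is contained in $\Theta_k$. This means that $h^*(x(k),z)$ lies in a certain interval of length $2s(\lambda_{k-1}-1)$. The map $h^*(x(k),\cdot)$ is an increasing bijection with slope at most $1/\varepsilon$. By \eqref{eq:room}, more than $qV_k$ values are eligible.

Fix $l$, and let $w$ be the word of the last $l-1$ outputs. Summed over $z$, the words $wz$ occur at most $V_k^{q-l+1}$ times in the present record. For $l\ge2$ this follows from (b). For $l=1$ it holds because the record has $k+n$ outputs. Hence at most $V_k$ choices of $z$ would violate (b) for this $l$ at time $k+1$.

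Some eligible $z$ therefore preserves (b) for every $l$. Set $y(k+1)=z$, and let $\Theta_{k+1}$ be the interval \eqref{eq:theta}.

\emph{Step 3: realization.} Take $\theta$ in the intersection of the nested intervals $\Theta_k$. By Step 1 and by (b) with $l=q$, the points $P_k$ are distinct elements of $(\rho\mathbb Z)^q$. By (a), the residuals $u(k)+\theta a_k-h^*(P_k)$ differ from one another by at most $2s=\delta\rho/2$. They thus define a $(\delta/2)$-Lipschitz function on $\{P_k\}$.

A real Lipschitz function on a subset extends to the whole space with the same constant \cite{mcshane}. Adding such an extension to $h^*$ gives $h\in\Hc$ with $h(P_k)=u(k)+\theta a_k$ for every $k$. So the constructed sequence is the closed-loop output of one fixed plant under one fixed attack. It is unbounded, since a bounded set contains finitely many lattice points. \hfill$\blacksquare$

\begin{remark}
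For a constant leader the TL is exact from time $\tau$, so (i) gives asymptotic consensus. Part (ii) applies even to centralized protocols: once the leader, the DoS sequence and the other followers' plants, initial states and attacks are fixed, a protocol is a controller for the remaining follower. The class $\{(\theta a_k):|\theta|\le1\}$ is convex and pointwise compact. Under (ii) it has $B_{\rm mb}=0$ and $B_{\rm mf}=\infty$, so the hypothesis on small signals cannot be removed from Theorem \ref{th:convex}. \hfill$\square$
\end{remark}

\section{Illustrative Example}
The values in this section follow from the theorems and are not simulation results. Take the four-follower graph and DoS parameters of \cite{gong}. Then $\ell=2$, $M=10$ and $\beta=0.2$, so $\tau=15$. Let $n=1$, $L=5/6$, $\varepsilon=2/3$ and $b=4/3$. This class contains, for example,
\[
f(y,v)=\tfrac12\sin y+v+\tfrac13\sin(y+v).
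\]
It satisfies Assumption \ref{as:reg} by Remark \ref{re:reg}. For a bounded leader, the ultimate CPL errors are as follows. The TL adds at most $15\Omega$.

\begin{center}
\begin{tabular}{lll}
\toprule
Actuation attack & Known to the controller & Ultimate CPL error\\
\midrule
$|\chi(k)-\chi(k-1)|\le0.03$ & the inequality & $0.04$, worst-case optimal\\
$|\chi(k)-10\chi(k-1)|\le0.03$ & the inequality & $0.04$, worst-case optimal\\
$k^35^k\sin k$ & some linear recursion holds & $0$\\
$\theta(k!)^{0.49}$ & the waveform & $0$ for a constant leader\\
$\theta(k!)^{0.51}$ & the waveform & infinite for some plant and $\theta$\\
\bottomrule
\end{tabular}
\end{center}

The first row is the attack class simulated in \cite{gong}. The second allows tenfold growth at every step and has the same optimal ultimate error.

\section{Conclusion}
This paper has studied time-invariant Lipschitz followers that can be regulated under small attacks. For bounded references and convex, pointwise compact attack classes containing all small signals, the missing model does not change the optimal ultimate error. All exponential rates generated by linear recursions can be rejected. For a known waveform, a constant leader, and uncertain dynamics and gain, the critical growth is $(k!)^{1/(n+1)}$.

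These results describe what feedback can achieve in principle. The controllers use exact outputs and unconstrained inputs, their calibration transients can be very large, and no computational efficiency is claimed. The endpoint $\alpha=1/(n+1)$, factorial attacks with moving leaders, and the smallest possible transient are not settled here.

\end{document}
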